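# A Short Proof of Minimal Markovization in Holonomy-Cover Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially observed control problem becomes Markov once the agent remembers enough of its history, and one would like to know how little is enough. Zhang, Chen, Imani, and Lan answered this for holonomy-cover decision processes. Their stable quotient is the coarsest exact abstraction, preserves values, and determines the memory needed for exact tracking. We give a short, self-contained proof of the full result. Following classical work on automata and non-Markovian rewards, we attach to each state its *reward profile*, the table of rewards along all visible paths. A two-line computation shows that exact abstractions preserve profiles. This one identity gives minimality, because the stable classes are the level sets of the profile. It also gives value preservation, because every policy value is a weighted sum of the profile. The proof uses no monotonicity lemma, Bellman operator, or fixed-point theorem. Profiles also determine the least sufficient memory when the initial hidden mode is unknown.

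## 1 Introduction

Planning and reinforcement learning need a state from which rewards and transitions can be predicted. When observations do not supply one, the posterior over hidden states does (Åström 1965), but it may retain distinctions that never affect a reward. Minimal Markovization asks for the smallest state that suffices.

Zhang et al. (2026) solve this problem for *holonomy-cover decision processes* (HCDPs). In an HCDP the observations form a controlled Markov chain, and each observed transition permutes a hidden mode, called the layer. Their main result says that a quotient obtained by partition refinement is the coarsest exact abstraction, has the same values as the latent process, and fixes the size of a class-tracking memory. Their proof, the only one we know in the literature, has two separate parts. Minimality comes from a monotone operator, an exactness criterion, and repeated inductions along the refinement. Value preservation comes from intertwining two pairs of Bellman contractions.

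The ideas that shorten this proof are old. Describing a state by its future outputs is the Moore–Nerode method of automata minimization (Moore 1956; Nerode 1958; see Colcombet and Petrişan 2020 for a general form). The closest work in decision theory concerns non-Markovian rewards. Bacchus, Boutilier, and Grove (1996) transfer values by matching trajectories, and Thiébaux et al. (2006) characterize minimal equivalent MDPs by the rewards on feasible continuations. General MDPs are minimized by bisimulation (Givan, Dean, and Greig 2003), and Nixon (2026) and Haskell (2026) construct canonical history quotients in other models. We claim no new minimization principle. Our contribution is to reduce the HCDP theorem to a single identity, and Appendix A compares the resulting proof with the other routes.

Once the starting state is fixed, the visible path determines the whole latent history. The $n$ layers over an observation therefore define one decision tree with $n$ reward tables, which we call profiles. An exact abstraction leaves these tables unchanged (Lemma 3.4). Hence it cannot merge two different tables (Theorem 3.5), and it cannot change any value (Theorem 3.6).

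The contributions are as follows.

- We prove finite stabilization, the coarsest-abstraction theorem, exact Markovization, and both memory bounds of Zhang et al. The hypotheses and constants are theirs, and the proofs invoke no outside result.
- We determine the least memory among all sufficient recursive statistics of the history, for an arbitrary initial law (Corollary 4.1).

The results of Zhang et al. on diagnostics, learning, and loop counts are separate from their main theorem and are not treated here.

## 2 Preliminaries

This section defines one kind of object that covers the latent process, its abstractions, and a controller's memory. It then fixes the meaning of policies and values.

Fix nonempty finite sets $\mathcal O$ of observations and $\mathcal A$ of actions, a kernel $P_O(\cdot\mid o,a)\in\Delta(\mathcal O)$, and a discount $\gamma\in(0,1)$. An *edge* from $o$ to $o'$ is a triple $e=(o,a,o')$ with $P_O(o'\mid o,a)>0$. Let $\Omega_o$ be the set of finite paths starting at $o$, including the empty path $\varnothing$. Paths are written in order of execution, and $|\omega|$ is the length of $\omega$.

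**Definition 2.1 (Transport system and reward profile).** A *transport system* is a finite set $Z=\bigsqcup_o Z_o$ with a reward $r:Z\times\mathcal A\to\mathbb R$ and, for each edge $e$ from $o$ to $o'$, a map $z\mapsto z\cdot e$ from the fiber $Z_o$ to the fiber $Z_{o'}$. Write $z\cdot\omega$ for the result of applying the edges of $\omega$ in order. The *profile* of $z\in Z_o$ is the function
$$
B_z:\Omega_o\times\mathcal A\to\mathbb R,\qquad B_z(\omega,a)=r(z\cdot\omega,a).
$$

Every transport system is a finite MDP. At $z\in Z_o$, action $a$ earns $r(z,a)$, draws $o'\sim P_O(\cdot\mid o,a)$, and leads to $z\cdot(o,a,o')$.

A policy for this MDP may be randomized and may depend on the entire state–action history. Its expected discounted return from $z$ is $V_\pi(z)$. The optimal value $V^\star(z)$ is the supremum over all policies, and $Q^\star(z,a)$ is the supremum over those whose first action is $a$. These are the usual solutions of the Bellman equations (Puterman 1994, Chapter 6), a fact we do not use.

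A *recursive statistic* takes values in a finite alphabet $\mathcal M$ and obeys
$$
m_0=\iota(o_0),\qquad m_{t+1}=U\bigl(m_t,(o_t,a_t,o_{t+1})\bigr).
$$
A *finite-memory controller* maintains such a statistic and draws $a_t$ from a distribution $\pi_{\mathcal M}(\cdot\mid o_t,m_t)$. As in Zhang et al., realized rewards are not part of the observable history $H_t=(o_0,a_0,\dots,o_t)$.

## 3 Holonomy-cover decision processes and their profiles

This section recalls the definitions of Zhang et al. and states their main result in terms of profiles. Lemma 3.4 is the identity on which the argument rests. Theorem 3.5 derives minimality from it, Theorem 3.6 derives value preservation, and Corollary 3.7 counts memory symbols. The proofs are in Appendix B.

**Definition 3.1 (HCDP).** An HCDP is a transport system $\mathcal S$ with fibers $\mathcal S_o=\{o\}\times[n]$, mean reward $R$, and initial law $\rho_0\in\Delta(\mathcal S)$, in which
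$$
(o,i)\cdot e=(o',\sigma_e(i))\qquad\text{for }e=(o,a,o').
$$
Each $\sigma_e$ is a permutation of $[n]=\{1,\dots,n\}$. The agent sees $o$ but not the layer $i$.

By the conventions of Section 2, $V^\star$ on $\mathcal S$ is the optimal value of the *fully observed* latent process.

**Definition 3.2 (Stable families).** A *partition family* $\Pi$ is an equivalence relation on $\mathcal S$ whose blocks lie within fibers. The family $\mathcal T(\Pi)$ relates $s,s'\in\mathcal S_o$ when $R(s,\cdot)=R(s',\cdot)$ and $\Pi$ relates $s\cdot e$ to $s'\cdot e$ for every edge $e$ from $o$. A family is *stable* if $\mathcal T(\Pi)=\Pi$. The *refinement sequence* starts from the family $\Pi^{(0)}$ that relates $s,s'\in\mathcal S_o$ when $R(s,\cdot)=R(s',\cdot)$, and continues by $\Pi^{(t+1)}=\mathcal T(\Pi^{(t)})$.

**Definition 3.3 (Exact abstraction).** An *exact abstraction* is a map $q$ from $\mathcal S$ to a transport system $\widehat{\mathcal S}$ with reward $\widehat R$ that takes each $\mathcal S_o$ onto $\widehat{\mathcal S}_o$ and satisfies
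$$
\widehat R(q(s),a)=R(s,a),\qquad q(s)\cdot e=q(s\cdot e)
\tag{1}
$$
for all $s\in\mathcal S_o$, all actions $a$, and all edges $e$ from $o$.

In the notation of Zhang et al., $q(o,i)=(o,q_o(i))$, and the edges act on $\widehat{\mathcal S}$ through their maps $\widehat\tau_e$.

**Lemma 3.4 (Profile invariance).** *If $q$ is exact, then $B_{q(s)}=B_s$ for every $s\in\mathcal S$.*

Let $\Pi^\star$ relate $s,s'\in\mathcal S_o$ when $B_s=B_{s'}$. Write $q^\star(s)$ for the block of $s$, called its *class*, and $\mathcal C_o$ for the set of classes in $\mathcal S_o$. A class determines its observation, so $\bar{\mathcal S}=\bigsqcup_o\mathcal C_o$ is the set of observation–class pairs.

**Theorem 3.5 (Coarsest exact abstraction).**

1. *$\Pi^{(t)}$ relates two states of a fiber exactly when their profiles agree on all paths of length at most $t$. Each $\Pi^{(t+1)}$ refines $\Pi^{(t)}$, and the sequence stabilizes at $\Pi^\star$ after at most $|\mathcal O|(n-1)$ strict refinements.*
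2. *The formulas $\bar R(q^\star(s),a)=R(s,a)$ and $q^\star(s)\cdot e=q^\star(s\cdot e)$ do not depend on the representative $s$. They make $q^\star:\mathcal S\to\bar{\mathcal S}$ an exact abstraction.*
3. *For every exact $q:\mathcal S\to\widehat{\mathcal S}$ there is a unique map $\kappa:\widehat{\mathcal S}\to\bar{\mathcal S}$ with $q^\star=\kappa\circ q$. It takes each $\widehat{\mathcal S}_o$ onto $\mathcal C_o$.*
4. *$\Pi^\star$ is the coarsest stable family.*

Thus $\bar{\mathcal S}$ is the stable quotient of Zhang et al. Part 1 also contains their lemma on finite distinguishing witnesses. We mark values in the MDP $\bar{\mathcal S}$ with a bar and put $c_t=q^\star(s_t)$.

**Theorem 3.6 (Exact Markovization).**

1. *The class $c_0$ has law $\bar\rho_0(c)=\sum_{s\in c}\rho_0(s)$. Under every policy, for $c'\in\mathcal C_{o'}$,*
$$
\mathbb P(c_{t+1}=c'\mid s_0,a_0,\dots,s_t,a_t)=P_O(o'\mid o_t,a_t)\,\mathbf 1\{c'=c_t\cdot(o_t,a_t,o')\},
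$$
*where the right side is zero if $(o_t,a_t,o')$ is not an edge.*
2. *If $\bar\pi$ is a stationary policy on $\bar{\mathcal S}$ and $\pi^\uparrow(\cdot\mid s)=\bar\pi(\cdot\mid q^\star(s))$, then $V_{\pi^\uparrow}(s)=\bar V_{\bar\pi}(q^\star(s))$ for every $s$.*
3. *$V^\star(s)=\bar V^\star(q^\star(s))$ and $Q^\star(s,a)=\bar Q^\star(q^\star(s),a)$ for all $s$ and $a$.*

An agent that knows $c_0$ can therefore track $c_t$ and lose nothing by not seeing the layer. To measure the memory required, let
$$
m^\star=\max_o|\mathcal C_o|,\qquad \mathcal A^\star(c)=\operatorname*{arg\,max}_a\bar Q^\star(c,a).
$$
A controller *attains* $\bar V^\star(c)$ after a history reaching $c$ if its expected discounted return from then on, given that history and that class, equals $\bar V^\star(c)$.

**Corollary 3.7 (Minimal memory).**

1. *Consider alphabets $\mathcal M$ that admit injections $\eta_o:\mathcal C_o\to\mathcal M$ and an update $U$ with $U(\eta_o(c),e)=\eta_{o'}(c\cdot e)$ for every edge $e=(o,a,o')$ and every $c\in\mathcal C_o$. Their least size is $m^\star$.*
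2. *Fix $o$. Suppose that the sets $\mathcal A^\star(c)$, $c\in\mathcal C_o$, are pairwise disjoint, and that each $c\in\mathcal C_o$ is reached by a positive-probability history $H^c$. A finite-memory controller that attains $\bar V^\star(c)$ after each $H^c$ has $|\mathcal M|\ge|\mathcal C_o|$. If $o$ maximizes $|\mathcal C_o|$, then $|\mathcal M|\ge m^\star$.*

Nothing in this section requires the maps $\sigma_e$ to be invertible.

## 4 Minimal memory under an unknown initial layer

This section removes two restrictions from Corollary 3.7(1): that the initial class is known, and that the memory encodes classes injectively. Corollary 4.1 applies the theorem to a second HCDP whose layers are beliefs. It is not needed for the main result.

Call a history *possible* if it is a path from an observation of positive initial probability. Call a recursive statistic *sufficient* if some function $r$ satisfies
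$$
\mathbb E[R(s_t,a)\mid H_t]=r(o_t,m_t,a)
$$
for every possible history and every action. The left side is the same for all observation-based policies that give the history positive probability, as the proof shows. Since the observations are already Markov, sufficiency says that $(o_t,m_t)$ is an information state in the sense of Subramanian et al. (2022).

Let $K\subseteq\Delta([n])$ consist of the initial conditional laws $\rho_0(\cdot\mid o)$ and all their rearrangements, so that $|K|\le|\mathcal O|\,n!$. The *belief HCDP* has layer set $K$, edge permutations $\beta\mapsto\beta\circ\sigma_e^{-1}$, and reward $\sum_i\beta(i)R((o,i),a)$ at $(o,\beta)$. It starts at $(o_0,\rho_0(\cdot\mid o_0))$. Let $\mathcal D_o$ be the set of its classes over $o$ that are reached along possible histories.

**Corollary 4.1 (Least sufficient statistic).** *Let $\beta_t$ be the law of the current layer given $H_t$. Then $b_t=(o_t,\beta_t)$ is the state of the belief HCDP. For every sufficient recursive statistic, $(o_t,m_t)$ determines the class of $b_t$. The least alphabet size of a sufficient recursive statistic is $\max_o|\mathcal D_o|$.*

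In particular, an HCDP always has finitely many reachable beliefs. The reason is the one known for deterministic POMDPs (Littman 1996; Bonet 2009).

The minimum depends strongly on the prior. Take one observation, actions whose permutations generate the symmetric group on $[n]$, and reward $\mathbf 1\{i=1\}$. Every rearrangement of the prior is reachable. The profile of a belief determines that belief, because any layer can be moved to layer $1$. The least alphabet size is thus the number of distinct rearrangements of the prior. It is $n$ for a known layer, $1$ for the uniform prior, and $n!$ for a prior with distinct entries.

## 5 Conclusion

The stable quotient of an HCDP identifies layers with equal reward profiles. Exact abstractions preserve profiles, and profiles determine values. These facts prove the minimal Markovization theorem of Zhang et al. without dynamic programming. Applied to beliefs, they give the least sufficient memory for any initial law. The argument depends on the visible path determining the hidden one, so it does not cover stochastic transports.

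## Appendix A: Positioning relative to prior work

**The original proof.** The table compares logical steps, which do not depend on how much detail an author writes out.

| Claim | Zhang et al. (2026) | This paper |
|---|---|---|
| Refinement terminates | Monotonicity of $\mathcal T$, an induction, a block count | Identity (2), the same block count |
| Coarsest exact abstraction | Exactness criterion, an induction along the refinement | Lemma 3.4 |
| Coarsest stable family | A separate induction along the refinement | Special case of the previous row |
| Policy values | Two evaluation operators, contraction, intertwining, uniqueness of fixed points | Lemma 3.4 inserted in the definition of the return |
| Optimal values | The same steps for two optimality operators, whose fixed points are identified with the optimal values | Supremum of the previous row |
| Descent of path transport, finite witnesses | Two further inductions | Contained in the proofs of Lemma 3.4 and Theorem 3.5(1) |

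The block count and the two counting arguments for Corollary 3.7 are those of Zhang et al. We include them for completeness.

**Bisimulation.** One can also obtain the quotient by minimizing the latent MDP while keeping observations apart (Givan, Dean, and Greig 2003). That route requires the theory of coarsest stochastic bisimulations and a dynamic-programming proof that they preserve values. It applies to all finite MDPs, where many latent histories may lie over one abstract history. In an HCDP only one does, once the start is fixed, and this is why neither step is needed here.

**Non-Markovian rewards.** The correspondence between histories and paths in Appendix B.3 is the idea of Bacchus, Boutilier, and Grove (1996); see Definition 1 and Proposition 1 of Thiébaux et al. (2006). Theorem 3 of the latter paper is the closest earlier minimality result. Those statements concern one initial state, rewards on state sequences, and memory updates that ignore the action. To derive the HCDP theorem from them, one must encode actions into states, combine the different starting layers, and still prove the factorization and the refinement bound. Defining profiles on every transport system avoids this translation. It also removes any need for a quotient of the set of histories or a reachability argument in Theorems 3.5 and 3.6.

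**Automata.** The identification of refinement rounds with experiments of bounded length in Appendix B.2 is Moore's (1956) argument, with paths in place of words. Lemma 3.4 is the corresponding form of the fact that homomorphisms of automata preserve behavior.

## Appendix B: Proofs

The proofs follow the order of the statements. Subsections B.1–B.4 prove the main result.

### B.1 Proof of Lemma 3.4

Applying (1) edge by edge gives $q(s)\cdot\omega=q(s\cdot\omega)$. Hence
$$
B_{q(s)}(\omega,a)=\widehat R(q(s\cdot\omega),a)=R(s\cdot\omega,a)=B_s(\omega,a).\qquad\square
$$

### B.2 Proof of Theorem 3.5

*Part 1.* For $t\in\{0,1,\dots,\infty\}$, let $E_t$ relate two states of a fiber when their profiles agree on all paths of length at most $t$. Then $E_0=\Pi^{(0)}$ and $E_\infty=\Pi^\star$. A path is either empty or an edge followed by a path, and
$$
B_s(\varnothing,a)=R(s,a),\qquad B_s(e\omega,a)=B_{s\cdot e}(\omega,a).
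$$
Comparing with Definition 3.2 gives
$$
\mathcal T(E_t)=E_{t+1},\qquad\text{where }\infty+1=\infty.
\tag{2}
$$
So $\Pi^{(t)}=E_t$ for finite $t$, and $\Pi^\star$ is stable. The relations $E_0,E_1,\dots$ decrease, and their intersection is $\Pi^\star$. By (2), the sequence is constant once two consecutive terms agree. Each earlier step adds a block, and the number of blocks lies between $|\mathcal O|$ and $n|\mathcal O|$. There are thus at most $|\mathcal O|(n-1)$ such steps.

*Part 2.* In any stable family, related states have equal rewards and related successors. Rewards and edge maps are therefore well defined on its blocks by (1), and the map sending a state to its block is exact. This applies to $\Pi^\star$.

*Part 3.* If $q(s)=q(s')$, then $s$ and $s'$ lie in one fiber, and Lemma 3.4 gives
$$
B_s=B_{q(s)}=B_{q(s')}=B_{s'}.
$$
So $\kappa(q(s)):=q^\star(s)$ is well defined. Since $q$ is onto, this formula defines $\kappa$ everywhere and is the only possible choice. Finally, $\kappa(\widehat{\mathcal S}_o)=q^\star(\mathcal S_o)=\mathcal C_o$.

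*Part 4.* We have seen that $\Pi^\star$ is stable and that the block map of any stable family is exact. By Part 3, every stable family refines $\Pi^\star$. $\square$

### B.3 Proof of Theorem 3.6

*Part 1.* The law of $c_0$ is the image of $\rho_0$ under $q^\star$. Given the past and $a_t$, the observation $o_{t+1}$ has law $P_O(\cdot\mid o_t,a_t)$. Exactness of $q^\star$ gives $c_{t+1}=c_t\cdot(o_t,a_t,o_{t+1})$.

*Parts 2 and 3.* Start any transport system at $z\in Z_o$. Its histories correspond bijectively to the paths in $\Omega_o$, because the state after the edges $e_1\cdots e_k$ is $z\cdot e_1\cdots e_k$. Policies from $z$ are therefore just maps $\pi:\Omega_o\to\Delta(\mathcal A)$.

Let $\omega=e_1\cdots e_t$ with $e_k=(o_{k-1},a_{k-1},o_k)$. The probability of following $\omega$ and then choosing $a$ is
$$
p_\pi(\omega,a)=\pi(a\mid\omega)\prod_{k=1}^{t}\pi(a_{k-1}\mid e_1\cdots e_{k-1})\,P_O(o_k\mid o_{k-1},a_{k-1}).
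\tag{3}
$$
By the definition of the return,
$$
V_\pi(z)=\sum_{\omega\in\Omega_o}\sum_{a\in\mathcal A}\gamma^{|\omega|}\,p_\pi(\omega,a)\,B_z(\omega,a).
\tag{4}
$$
The series converges absolutely, since $B_z$ is bounded and $p_\pi$ sums to one at each path length.

Both the set of maps $\pi$ and the weights $p_\pi$ are the same for every state over $o$ in every transport system. Lemma 3.4 and (4) thus give
$$
V_\pi(s)=\bar V_\pi(q^\star(s))\qquad\text{for all }s\in\mathcal S_o\text{ and all }\pi:\Omega_o\to\Delta(\mathcal A).
$$
Part 2 follows because $\bar\pi$ started at $q^\star(s)$ and $\pi^\uparrow$ started at $s$ are the same map:
$$
\bar\pi(\cdot\mid q^\star(s)\cdot\omega)=\bar\pi(\cdot\mid q^\star(s\cdot\omega))=\pi^\uparrow(\cdot\mid s\cdot\omega).
$$
Part 3 follows by taking the supremum over all $\pi$, or over those with $\pi(a\mid\varnothing)=1$. $\square$

### B.4 Proof of Corollary 3.7

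*Part 1.* Injectivity forces $|\mathcal M|\ge m^\star$. Conversely, choose any injections $\eta_o:\mathcal C_o\to[m^\star]$. For $e=(o,a,o')$, set $U(m,e)=\eta_{o'}(\eta_o^{-1}(m)\cdot e)$ when $m$ is in the image of $\eta_o$, and define $U$ arbitrarily elsewhere.

*Part 2.* Let $m_c$ be the memory after $H^c$, and put $\mu_c=\pi_{\mathcal M}(\cdot\mid o,m_c)$. By Theorem 3.6(3), a continuation that begins with $a$ earns at most $\bar Q^\star(c,a)$ from any state in $c$. Since the controller attains $\bar V^\star(c)$,
$$
\bar V^\star(c)\le\sum_a\mu_c(a)\,\bar Q^\star(c,a).
$$
Every $\bar Q^\star(c,a)$ is at most $\bar V^\star(c)$, so $\mu_c$ is supported on $\mathcal A^\star(c)$. These sets are disjoint. Hence the distributions $\mu_c$ are distinct, and so are the symbols $m_c$. $\square$

### B.5 Proof of Corollary 4.1

Under an observation-based policy, the probability (3) of a visible path does not depend on the initial layer. Given $H_t$, the initial layer therefore still has law $\beta_0=\rho_0(\cdot\mid o_0)$. The current layer is its image under the permutations along the observed path $\omega$. So $b_t=b_0\cdot\omega$ in the belief HCDP, and the reward there is $\mathbb E[R(s_t,a)\mid H_t]$.

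By Theorem 3.5(2), the class of $b_t$ determines this reward and is updated by the observed edges. Its initial value is a function of $o_0$. Edges from $o$ to $o'$ map $\mathcal D_o$ into $\mathcal D_{o'}$, so encoding these sets as in B.4 gives a sufficient recursive statistic with $\max_o|\mathcal D_o|$ symbols.

Conversely, a sufficient recursive statistic defines a transport system with fibers $\{o\}\times\mathcal M$, edge maps $(o,m)\cdot e=(o',U(m,e))$, and reward $r$. Extending a possible history by a path gives another possible history. Sufficiency on all these extensions says that
$$
B_{(o_t,m_t)}=B_{b_t}.
$$
Thus $(o_t,m_t)$ determines the class of $b_t$. Every class in $\mathcal D_o$ occurs along some possible history, so $|\mathcal M|\ge|\mathcal D_o|$ for every $o$. $\square$
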